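\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gs}{g_\star}
\newcommand{\rs}{r_\star}
\newcommand{\Ns}{N_\star}
\newcommand{\ms}{m_\star}
\allowdisplaybreaks

\title{Optimal $O(n)$ Tracking of Time-Varying Convex Costs\\
with Unknown and Changing Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the minimizer of a time-varying convex cost can be
tracked with $O(n)$ operations per sample. Rostami and Kia proved an ultimate
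optimality gap of order $\delta$, the sampling period, for costs that are
strongly convex and smooth uniformly in time. We replace their hypotheses by
three general moduli, which describe the growth of the gradient, its continuity
in space and its drift in time. We show that one balance equation between the
moduli determines the optimal dimension-free tracking error up to a constant
factor. A single $O(n)$ algorithm, which uses two gradients per sample and knows
none of the moduli, attains this error. Its only parameter is a reference scale
that enters the bound logarithmically. The guarantee holds on every time window
with the moduli of that window, whatever happened earlier. Under the hypotheses
of Rostami and Kia the ultimate gap is $O(\kappa K_2^2\delta^2/m)$, where $m$ is
the strong convexity constant, $\kappa$ is the condition number and $K_2$ bounds
the time derivative of the gradient. The matching lower bound holds for
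randomized algorithms that may use derivatives of every order.
\end{abstract}

\noindent\emph{Keywords:} time-varying optimization, convex optimization,
universal methods, oracle complexity

\section{Introduction}

When a controller or an estimator is driven by streaming data, its cost changes
before an iterative solver can finish. The task is then to follow a solution of
\begin{equation}\label{eq:opt}
 f^\star(t)=\min_{x\in\real^n} f(x,t),\qquad t\ge0,
\end{equation}
with a small amount of computation at each sampling time $t_k=k\delta$. The data
determine the curvature of the cost as well as its minimizer. The constants
needed to tune an algorithm are therefore often unknown, and values that were
valid in the past need not be valid now. This paper shows that they are not
needed for optimal tracking.

\medskip\noindent\emph{Literature review}\smallskip

Our starting point is the work of Rostami and Kia~\cite{RK}. They assume
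\begin{equation}\label{eq:RK}
 mI\preceq\nabla_{xx}f\preceq MI,\qquad \|\nabla_{xt}f\|\le K_2,
\end{equation}
together with $|\nabla_tf|\le K_1$ and $|\nabla_{tt}f|\le K_3$. Their first
algorithm uses two gradients, one value of $\nabla_tf$ and $O(n)$ operations per
sample, with a stepsize chosen from $M$. Their main
theorem~\cite[Theorem~4.1]{RK} bounds the ultimate gap
$\limsup_k\,(f(x_k,t_k)-f^\star(t_k))$ by a quantity of order $\delta$.

The classical analysis of online gradient descent~\cite{Popkov,MBD} already gives
a gap of order $\delta^2$ under~\eqref{eq:RK}. Let $\kappa=M/m$. Madden, Becker
and Dall'Anese~\cite{MBD} showed that a restarted Nesterov method ultimately stays
within $O(\sqrt\kappa\,\sigma)$ of a minimizer that moves by at most $\sigma$ per
sample. They also proved a matching lower bound for linear-span methods in
infinite dimension. Their drift assumption is weaker than~\eqref{eq:RK}, and their
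method needs $m$, $M$ and access to old costs. Under~\eqref{eq:RK} their bound
yields a gap of $O(\kappa^2K_2^2\delta^2/m)$. The recent designs
in~\cite{VB,Musavi} also use known curvature bounds. Without strong convexity,
Kamijima, Marumo and Takeda~\cite{KMT26} obtain a gap of $O(\delta^{2/3})$ for
smooth costs on a compact domain. They assume bounded drift of the function
values, and their method uses the smoothness constant and the diameter.
Prediction-correction methods reach higher orders in
$\delta$~\cite{Simonetto,BCS,KMT25}, but under bounds on higher derivatives of the
cost or of the optimal trajectory, which are not assumed in~\cite{RK} or here.

Adaptivity is better understood for a fixed cost. Nesterov's universal
method~\cite{Nes15} adapts to a H\"older gradient, and Ito and Fukuda~\cite{IF}
adapt to an error bound. Lan, Ouyang and Zhang~\cite{LOZ} reduce the gradient norm
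at the optimal rate without parameters. They accumulate regularizers, as
Allen-Zhu~\cite{AZ} did earlier; see~\cite{Pelleriti} for H\"older gradients. Such
methods revise their estimates when a test fails. If the cost moves, a test may
fail because of the drift, and an estimate that was justified may cease to be so.
In online learning, guarantees on every time interval are available for
regret~\cite{DGS}, by running logarithmically many learners. They do not bound
the error at each sample.

\medskip\noindent\emph{Statement of contribution}\smallskip

Theorem~\ref{thm:main} strengthens~\cite[Theorem~4.1]{RK} in the following ways.
\begin{enumerate}
\item Strong convexity, Lipschitz continuity of the gradient and the bound $K_2$
are replaced by general moduli. The bounds $K_1$ and $K_3$ are dropped.
\item The algorithm is the same for all moduli.
\item The hypotheses are needed only on the current time window. The rate of
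convergence does not depend on the length or the nature of the past.
\item The bound is optimal up to a constant factor, with no logarithmic loss once
the reference scale is in a wide range (Remark~\ref{rem:scale}). By
Theorem~\ref{thm:lower}, in high dimension it cannot be improved by knowing the
moduli, by randomizing, or by using Hessians or time derivatives.
\end{enumerate}
Under~\eqref{eq:RK}, our gap is smaller by a factor of order $\kappa$ than the one
that follows from~\cite{MBD}. We know of no earlier publication that determines
the tracking error for general moduli or attains it adaptively.

The inner solver combines known static tools~\cite{Nes83,Nes15,AZ,LOZ}. The new
ingredient is that each estimate of the regularity is stored together with points
that certify it, and these points are measured again continually. This is in the
spirit of local checking in self-stabilizing systems~\cite{APV}. The proofs are
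collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and
norm, and $\nabla f$ for $\nabla_xf$. Fix $\nu\in(0,1]$. A \emph{$\nu$-modulus} is
a function $\omega$ with $\omega(0)=0$ that is positive on $(0,\infty)$, and for
which $\omega(u)/u$ is nonincreasing and $\omega(u)/u^\nu$ is nondecreasing. Such
a function is continuous and increasing, and
\begin{equation}\label{eq:scale}
 \min\{\theta,\theta^\nu\}\,\omega(u)\le\omega(\theta u)
 \le\max\{\theta,\theta^\nu\}\,\omega(u),\qquad\theta,u>0.
\end{equation}
Sums and maxima of powers with exponents in $[\nu,1]$ are examples. The constants
$C,C_1,C_2$ depend only on $\nu$, and $C$ may change from line to line.

A \emph{window} is a time interval $I$, bounded or not, that begins at a sampling
time $t_{k_0}$. The following assumptions are made for all $x,y\in\real^n$ and
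$t,t'\in I$. Nothing is assumed outside $I$, where the gradient measurements may
be arbitrary vectors.

\begin{assump}[Convexity and growth]\label{as:growth}
The function $f(\cdot,t)$ is convex and differentiable, its set of minimizers
$X^\star_t$ is nonempty, and
\[ \|\nabla f(x,t)\|\ge\mu(\operatorname{dist}(x,X_t^\star)). \]
Here $\mu$ is continuous, $\mu(0)=0$, and $\mu(r)/r$ is positive and nondecreasing
for $r>0$.
\end{assump}

\begin{assump}[Continuity of the gradient in space]\label{as:space}
For a $\nu$-modulus $\omega\ge\mu$,
\[ \|\nabla f(x,t)-\nabla f(y,t)\|\le\omega(\|x-y\|). \]
\end{assump}

\begin{assump}[Continuity of the gradient in time]\label{as:time}
For a $\nu$-modulus $\Omega$,
\[ \|\nabla f(x,t)-\nabla f(x,t')\|\le\Omega(|t-t'|). \]
\end{assump}

Condition~\eqref{eq:RK} implies these assumptions with $\mu(r)=mr$,
$\omega(r)=Mr$, $\Omega(\tau)=K_2\tau$ and $\nu=1$. Our results are stated in
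terms of the quantities defined in the next lemma.

\begin{lem}[Balance equation]\label{lem:balance}
There is a unique triple $\gs,\rs>0$, $\Ns\ge1$ such that
\begin{equation}\label{eq:balance}
 \gs=\mu(\rs)=\Omega(\Ns\delta)=\Ns^{-1/2}\,\omega\big(\rs\Ns^{-3/2}\big).
\end{equation}
Let $\ms=\gs/\rs$. Then, for $x\in\real^n$, $t\in I$, $g\ge\gs$, $\theta>0$ and
$r\ge\rs$,
\begin{align}
 f(x,t)-f^\star(t)&\le\max\{\|\nabla f(x,t)\|,\gs\}^2/\ms,\label{eq:gap}\\
 \omega\Big(\frac{\theta g}{\ms\Ns^{3/2}}\Big)
 &\le\max\{\theta,\theta^\nu\}\,g\sqrt{\Ns},\label{eq:level}\\
 \ms\le\mu(r)/r&\le\omega(r)/r\le\ms\Ns^2.\label{eq:curv}
\end{align}
\end{lem}

Under~\eqref{eq:RK} we have $\Ns=\sqrt\kappa$, $\gs=\sqrt\kappa K_2\delta$ and
$\ms=m$.

\section{Objective statement}\label{sec:objective}

Let $x_k$ be the estimate of the minimizer at time $t_k$, and let
\[ e_k=\|\nabla f(x_k,t_k)\|. \]
This error is observable, and by~\eqref{eq:gap} it controls the optimality gap.
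Under~\eqref{eq:RK}, gradient descent with stepsize $1/M$ satisfies
$e_{k+1}\le(1-1/\kappa)e_k+K_2\delta$, so $\limsup_ke_k\le\kappa K_2\delta$. Its
error is roughly the drift that accumulates in the time needed to halve the
gradient.

Equation~\eqref{eq:balance} expresses the same balance for the fastest possible
method. A point with gradient norm $\gs$ may be at distance $\rs$ from the
minimizers. Halving this gradient takes about $\Ns$ samples, and in that time the
gradient may drift by $\gs$.

Our objective is to bring $e_k$ to the level $\gs$, halving it every $O(\Ns)$
samples, without knowing $\gs$, $\Ns$ or the start of the window. In particular,
the algorithm may enter the window in the middle of a long computation that was
designed for an earlier cost. It has to abandon that computation promptly if it
is no longer justified, and it must not abandon a computation that is.

\section{An $O(n)$ algorithm without knowledge of the regularity}\label{sec:alg}

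Algorithm~\ref{alg:main} holds a point $x$, and $x_k$ is the value of $x$ just
before sample $k$. In the algorithms, $\nabla f(y)$ means the gradient at $y$ at
the current sample. Each execution of line~\ref{ln:epoch} takes one sample and
starts an \emph{epoch} of \emph{level} $g$. During an epoch,
Algorithm~\ref{alg:prox} computes approximate minimizers $v$ of
$f+\frac\lambda2\|\cdot-x\|^2$ for decreasing values of $\lambda$. If $v$ halves
the gradient, it is \emph{accepted}. Otherwise it is kept as evidence that $x$ is
far from optimal.

\begin{algorithm}[t]
\caption{$O(n)$ tracking; every step is preceded by the audit (A1)--(A3)}
\label{alg:main}
\begin{algorithmic}[1]
\Statex\textbf{Initialization:} $x\in\real^n$ and a reference scale $h>0$
\State $d\gets\nabla f(x)$, \ $g\gets\|d\|$, \ $\lambda\gets h$; \ if $g=0$,
 repeat this line\label{ln:epoch}
\While{$\ip{\nabla f(x-d/\lambda)}{d}<g^2/2$}\label{ln:search}
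 \Comment{each test is one step}
 \State $\lambda\gets4\lambda$
\EndWhile
\State $w\gets x-d/\lambda$\label{ln:w}
\Loop
 \State $v\gets$ output of Algorithm~\ref{alg:prox} for $(x,g,\lambda)$
 \If{$\|\nabla f(v)\|\le\frac12\|\nabla f(x)\|$}\label{ln:accept}
  \Comment{one step}
  \State $x\gets v$; \ go to line~\ref{ln:epoch}
 \EndIf
 \State $w\gets v$, \ $\lambda\gets\lambda/4$\label{ln:neww}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Approximate proximal point for $(x,g,\lambda)$, with $N_0=2^{14}$}
\label{alg:prox}
\begin{algorithmic}[1]
\State $v_0\gets x$, \ $c_0\gets x$
\For{$s=0,1,2,\dots$}\Comment{stage $s$}
 \State $\lambda_s\gets4^s\lambda$, \ $\eps_s\gets10^{-8}g/(s+1)^2$, \ $N\gets N_0$
 \State $L\gets16(N/N_0)^2\lambda_s$, \ $u_0\gets v_s$, \ $z_0\gets v_s$
  \label{ln:run}\Comment{a run of length $N$}
 \For{$i=0,\dots,N-1$}\Comment{each iteration is one step}
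  \State $\theta\gets2/(i+2)$, \ $y\gets(1-\theta)u_i+\theta z_i$, \
   $G\gets\nabla f(y)+\lambda_s(y-c_s)$
  \State $u_{i+1}\gets y-G/L$, \ $z_{i+1}\gets z_i-G/(\theta L)$
  \If{$\|\nabla f(u_{i+1})-\nabla f(y)\|>\frac L8\|u_{i+1}-y\|+\sqrt N\eps_s$}
   \label{ln:test}
   \State $(p,p')\gets(y,u_{i+1})$, \ $N\gets2N$; \ go to line~\ref{ln:run}
  \EndIf
 \EndFor
 \If{$s\ge1$ and $N=N_0$}
  \State\Return $v_s$
 \EndIf
 \State $v_{s+1}\gets u_N$, \ $c_{s+1}\gets(c_s+3v_{s+1})/4$
\EndFor
\end{algorithmic}
\end{algorithm}

The stages of Algorithm~\ref{alg:prox} follow the accumulative regularization
of~\cite{AZ,LOZ}. Each run is Nesterov's method~\cite{Nes83}. The slack
$\sqrt N\eps_s$ in line~\ref{ln:test} plays the same role as the slack in the
universal method~\cite{Nes15}.

Each operation marked as a \emph{step} takes one sample. Before every step, three
samples are spent on an \emph{audit}, one for each of the following conditions.
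They are evaluated with the current values of the variables.
\begin{enumerate}
\item[(A1)] $g/2\le\|\nabla f(x)\|\le2g$. In addition, if line~\ref{ln:w} of
Algorithm~\ref{alg:main} has been executed in this epoch, then
$\lambda\ip{\nabla f(w)}{x-w}\ge g^2/64$.
\item[(A2)] If $\lambda>h$, then $\|\nabla f(x)-\nabla f(x-4d/\lambda)\|\ge g/4$.
\item[(A3)] If the coming step belongs to a run of length $N>N_0$, then
\[ \|\nabla f(p)-\nabla f(p')\|\ge\tfrac L{32}\|p-p'\|+\tfrac12\sqrt N\eps_s. \]
\end{enumerate}
If the audit fails, the computation is discarded and a new epoch starts from the
same $x$. The method stores a fixed number of vectors and scalars. At each sample
it evaluates at most two gradients of the current cost and performs $O(n)$
further arithmetic operations.

Conditions (A1) and (A2) certify that $\lambda$ is neither too small nor too
large for the present cost. Condition (A3) certifies that the present run is not
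too long. To state the consequences, let
\begin{equation}\label{eq:Nbar}
 \bar N=\Ns+|\ln(h/\ms)|.
\end{equation}
In the next two lemmas, Assumptions~\ref{as:growth}--\ref{as:time} hold on
$[t_{k_0},\infty)$.

\begin{lem}[Audited epochs are short]\label{lem:short}
There is an integer $T$ with $8\bar N\le T\le C_1\bar N$ for which the following
holds. If the epoch in progress at a sample $k\ge k_0$ has level $g\ge\gs$, then
it ends before sample $k+T$. If, moreover, it started in the window, then each of
its stages with index $s$ has at most $C_1\Ns2^{-\nu s/2}$ steps.
\end{lem}

\begin{lem}[Epochs of high level succeed]\label{lem:success}
There is a constant $C_2\ge100C_1$ such that every epoch that starts in the window
with level $g\ge C_2\Omega(\bar N\delta)$ passes all its audits and ends with an
acceptance.
\end{lem}

These lemmas lead to our main result.

\begin{thm}[Convergence guarantee of Algorithm~\ref{alg:main}]\label{thm:main}
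Run Algorithm~\ref{alg:main} from any point with any $h>0$. Let $I$ be any window,
beginning at $t_{k_0}$, and let $(\mu,\omega,\Omega)$ be any moduli for which
Assumptions~\ref{as:growth}--\ref{as:time} hold on $I$. Then, whatever the
measurements before $t_{k_0}$ were, for all $t_k\in I$,
\begin{equation}\label{eq:main}
 e_k\le C\max\Big\{\Omega(\bar N\delta),\
 e_{k_0}\exp\Big(-\frac{k-k_0}{C\bar N}\Big)\Big\}.
\end{equation}
In particular, if $I$ is unbounded, then
\begin{equation}\label{eq:ultimate}
 \limsup_{k\to\infty}\,\big(f(x_k,t_k)-f^\star(t_k)\big)
 \le C\,(\bar N/\Ns)^2\,\gs\rs .
\end{equation}
\end{thm}

\begin{rem}[Role of the reference scale]\label{rem:scale}
We have $\bar N\le2\Ns$ whenever $h$ is within a factor $e^{\Ns}$ of $\ms$. The
ultimate gap is then $O(\gs\rs)$. By~\eqref{eq:curv} and $2\ln\Ns\le\Ns$, this
covers every $h\in[\mu(r)/r,\omega(r)/r]$ with $r\ge\rs$. For an arbitrary $h$,
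the same inequalities give $\bar N\le2\Ns+|\ln(h/\mu(1))|$ when $\rs\le1$. So a
fixed choice such as $h=1$ loses at most a factor that is independent of $\delta$.
\end{rem}

\begin{cor}[Smooth strongly convex costs]\label{cor:RK}
Let~\eqref{eq:RK} hold and let $h\in[m,M]$. For example, take
$h=\|\nabla f(y,0)-\nabla f(y',0)\|/\|y-y'\|$ for any two distinct points $y,y'$.
Then, with an absolute constant $C$, for every $\delta>0$ and $k\ge0$,
\[
 f(x_k,t_k)-f^\star(t_k)\le
 C\kappa\,e^{-k/(C\sqrt\kappa)}\big(f(x_0,0)-f^\star(0)\big)
 +C\,\frac{\kappa K_2^2\delta^2}{m}.
\]
\end{cor}

\section{A lower bound for first- and higher-order algorithms}\label{sec:lower}

Algorithm~\ref{alg:main} uses neither a prediction step nor a Hessian. We now show
that, under our assumptions, neither would improve the worst case by more than a
constant factor.

A \emph{$q$-call algorithm} makes at most $q$ adaptively chosen oracle calls at
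sample $k$ and then outputs $x_k$. A call specifies $y\in\real^n$ and a time
$t\le t_k$. It returns $f(y,t)$ and all partial derivatives of $f$, of every order
in $x$ and $t$, that exist at $(y,t)$. The algorithm may be randomized, may know
the moduli, and has unlimited memory and computing power.

\begin{thm}[Optimality of the tracking bound]\label{thm:lower}
Let $\mu,\omega,\Omega$ be as in Section~\ref{sec:prelim}. Suppose that $\mu$ is
Lipschitz with constant $L_\mu$ and that $\omega(r)\ge4L_\mu r$ for all $r$. Let
$\Ns\ge10^3q$ and $n\ge C\Ns^4\ln\Ns$. Then for every $q$-call algorithm there is
a cost satisfying Assumptions~\ref{as:growth}--\ref{as:time} on $[0,\infty)$ for
which, almost surely,
\[
 \limsup_{k\to\infty}\,\big(f(x_k,t_k)-f^\star(t_k)\big)\ge c\,\gs\rs/q^2 ,
\]
where $c>0$ is an absolute constant.

If $\mu(r)=mr$, $\omega(r)=Mr$ and $\Omega(\tau)=K_2\tau$, then the cost can be
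chosen to be $C^\infty$ and to satisfy~\eqref{eq:RK}, as well as
$|\nabla_tf|\le CK_2^2\sqrt\kappa\,\delta/m$ and $|\nabla_{tt}f|\le CK_2^2/m$.
\end{thm}

The last statement shows that Corollary~\ref{cor:RK} is optimal within the class
studied in~\cite{RK} whenever $K_1$ and $K_3$ exceed these two bounds. The proof
uses Nemirovski's maximum of shifted linear forms~\cite{Nem94}, smoothed and
randomized as in~\cite{GN,DG}. The weak coupling of the first direction resembles
a construction in~\cite{CDHS}. What is specific to tracking is that this function
is switched on slowly, while the algorithm cannot see it, and is then exposed by a
small and fast linear tilt.

\section{Examples}\label{sec:examples}

\subsection{Power-law moduli}

Let $\rho\ge1$ and $\alpha,\beta\in(0,1]$, and take
\[
 \mu(r)=m\min\{r,r^\rho\},\qquad\omega(r)=M\max\{r,r^\beta\},\qquad
 \Omega(\tau)=K\tau^\alpha,
\]
with $M\ge4\rho m$. For small $\delta$, equation~\eqref{eq:balance} reads
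$\gs=m\rs^\rho=K(\Ns\delta)^\alpha=M\rs^\beta\Ns^{-(1+3\beta)/2}$. Hence
\[
 \gs\rs=\Theta\big(\delta^{\,\zeta(1+1/\rho)}\big),\qquad
 \frac1\zeta=\frac1\alpha+\frac{2(\rho-\beta)}{\rho(1+3\beta)}.
\]
Algorithm~\ref{alg:main} with $h=1$ attains all of these orders. If $\rho>\beta$,
then $\Ns\to\infty$ as $\delta\to0$, so Theorem~\ref{thm:lower} shows that no
dimension-free bound has a better order. The same holds for $\rho=\beta=1$ when
$\kappa$ is large. Some special cases follow.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class & $(\rho,\beta,\alpha)$ & Order of the ultimate gap\\
\hline
Setting of~\cite{RK} & $(1,1,1)$ & $\kappa K^2\delta^2/m$\\
H\"older drift & $(1,1,\alpha)$ & $\kappa^\alpha K^2\delta^{2\alpha}/m$\\
H\"older gradient & $(1,\beta,1)$ & $\delta^{2(1+3\beta)/(3+\beta)}$\\
Flat minimum & $(\rho,1,1)$ & $\delta^{2(\rho+1)/(3\rho-1)}$\\
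\hline
\end{tabular}
\end{center}
As $\rho\to\infty$, the last exponent decreases to $2/3$, which is the exponent
obtained in~\cite{KMT26} under different hypotheses.

\subsection{A streaming regression with changing features}

Consider $f(x,t)=\frac m2\|x\|^2+\sum_i|\ip{a_i}{x}-y_i(t)|^{1+\beta}$ with
$0<\beta<1$ and finitely many Lipschitz signals $y_i$. Its gradient is not
Lipschitz, so~\eqref{eq:RK} fails. Our assumptions hold with $\rho=1$ and
$\alpha=\beta$. Now let the features $a_i$, the weight $m$ and the exponent
$\beta$ be replaced at unannounced instants. Each interval between two
replacements is a window. Theorem~\ref{thm:main} applies on it with the moduli of
that interval alone.

\section{Conclusion}

Equation~\eqref{eq:balance} determines the optimal dimension-free tracking error
for convex costs with general growth, smoothness and drift. One $O(n)$ algorithm
attains this error on every time window without knowing the moduli.

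The result concerns orders of magnitude. Our numerical constants are very large,
and we make no claim about practical performance. The analysis assumes exact
gradients inside the window, and the constants deteriorate as $\nu\to0$, so
nondifferentiable costs are not covered. The lower bound requires a dimension
that is polynomial in $\Ns$, and it leaves room for better algorithms in low
dimension.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The function $\mu$ is an increasing bijection of $[0,\infty)$. For $N\ge1$ let
$r(N)=\mu^{-1}(\Omega(N\delta))$, which is continuous and increasing. For fixed
$a>0$, the ratio $\omega(ar)/\mu(r)$ is nonincreasing in $r$. Hence
$\Gamma(N)=\omega(r(N)N^{-3/2})/\mu(r(N))$ is continuous and nonincreasing. Also
$\Gamma(1)\ge1$, because $\omega\ge\mu$. So $\Gamma(N)=\sqrt N$ has exactly one
solution $N\ge1$, which gives~\eqref{eq:balance}.

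For $r\ge\rs$ we have $\mu(r)\ge\ms r$. Therefore
$\operatorname{dist}(x,X_t^\star)\le\max\{\|\nabla f(x,t)\|,\gs\}/\ms$. By
convexity the gap is at most $\|\nabla f(x,t)\|$ times this distance, which
gives~\eqref{eq:gap}. For~\eqref{eq:level}, apply~\eqref{eq:scale} to
$\omega(\rs\Ns^{-3/2})=\gs\sqrt{\Ns}$, first with the factor $g/\gs\ge1$ and then
with $\theta$. The last inequality in~\eqref{eq:curv} holds because $\omega(u)/u$
is nonincreasing and equals $\ms\Ns^2$ at $u=\rs\Ns^{-3/2}\le r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Consider the steps of the epoch from sample $k$ on. Each of them, except possibly
the first, follows a passed audit that lies in the window. Call such a step
\emph{certified}. A step and its audit take four samples, so it suffices to show
that there are at most $C\bar N$ certified steps.

\emph{Range of $\lambda$.} At a certified step after line~\ref{ln:w} of
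Algorithm~\ref{alg:main}, condition (A1), convexity and~\eqref{eq:gap} give
\[
 \frac{g^2}{64\lambda}\le\ip{\nabla f(w,t)}{x-w}\le f(x,t)-f^\star(t)
 \le\frac{4g^2}{\ms},
\]
where $t$ is the time at which (A1) was checked. Thus
\begin{equation}\label{eq:lammin}
 \lambda\ge\ms/256 .
\end{equation}
At a certified step with $\lambda>h$, condition (A2) gives
$\omega(4g/\lambda)\ge g/4$. Apply~\eqref{eq:level} with
$\theta=4\ms\Ns^{3/2}/\lambda$. It gives $\theta\ge(4\sqrt{\Ns})^{-1/\nu}$. So at
every certified step
\[
 \lambda\le\max\big\{h,\ 4\ms\Ns^{3/2}(4\sqrt{\Ns})^{1/\nu}\big\}.
\]
In the while loop, $\lambda\ge h$ and $\lambda$ is multiplied by $4$ after each
unsuccessful test. Afterwards it is divided by $4$ after each call of
Algorithm~\ref{alg:prox}. Hence the while loop has at most $C\bar N$ certified
steps, and at most $C\bar N$ values of $\lambda$ occur at later certified steps.

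\emph{Length of a run.} Consider a certified step in a run of length $N>N_0$ in
stage $s$. Put
\[
 \bar u=\frac{16\sqrt N\eps_s}{L}=\frac{N_0^2\eps_s}{\lambda_sN^{3/2}},
 \qquad u=\|p-p'\|.
\]
By (A3) and~\eqref{eq:scale},
$\frac12\sqrt N\eps_s(1+u/\bar u)\le\omega(u)\le(1+u/\bar u)\,\omega(\bar u)$.
Therefore $\omega(\bar u)\ge\frac12\sqrt N\eps_s$.

Let $\xi=N/\Ns$ and $Z=256\lambda_s/\ms$. By~\eqref{eq:lammin}, $Z\ge4^s$. We have
$\bar u\le\theta g/(\ms\Ns^{3/2})$ with $\theta=C\xi^{-3/2}/Z$.
So~\eqref{eq:level} gives, for $\chi=1$ or for $\chi=\nu$,
\[
 \xi^{(1+3\chi)/2}\le C(s+1)^2Z^{-\chi}.
\]
Since $2/(1+3\chi)\in[1/2,2]$, in both cases
$\xi\le C(s+1)^4Z^{-\nu/2}\le CZ^{-\nu/4}$. We have shown that
\begin{equation}\label{eq:runlength}
 N\le B(\lambda_s):=C\Ns(\ms/\lambda_s)^{\nu/4}.
\end{equation}

\emph{Counting.} Within a stage the run lengths double. So a stage that has a
certified step with $N>N_0$ has at most $2B(\lambda_s)$ certified steps. Any other
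stage has at most $N_0$. By the return rule, a stage of this other kind must be
stage $0$, the last stage of its call, or the stage containing the first step from
sample $k$ on. Hence a call, together with the test in line~\ref{ln:accept} of
Algorithm~\ref{alg:main}, has at most
\[
 3N_0+1+2\sum_{s\ge0}B(4^s\lambda)\le C+C\Ns(\ms/\lambda)^{\nu/4}
\]
certified steps. The values of $\lambda$ form a geometric progression with at most
$C\bar N$ terms, all satisfying~\eqref{eq:lammin}. Summing over them gives at most
$C\bar N$ steps.

If the epoch started in the window, take $k$ to be its first sample, so that all
its steps are certified. Stage $s$ then has at most $\max\{N_0,2B(\lambda_s)\}$
steps, and $B(\lambda_s)\le C\Ns2^{-\nu s/2}$ by~\eqref{eq:lammin}. If $s\ge2$,
stage $s-1$ ended with $N>N_0$, so $N_0\le B(\lambda_{s-1})\le2B(\lambda_s)$. If
$s\le1$, then $N_0\le C\Ns2^{-\nu s/2}$ because $\Ns\ge1$. This proves the second
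claim.
\end{proof}

The next lemma is a variant of the analysis of accelerated methods with gradient
errors in~\cite{SLB}. The test in line~\ref{ln:test} of Algorithm~\ref{alg:prox}
takes the place of smoothness. We write
$F_s(y,t)=f(y,t)+\frac{\lambda_s}2\|y-c_s\|^2$.

\begin{lem}[Accuracy of a completed run]\label{lem:run}
Let $\tau\in I$, let $F=F_s(\cdot,\tau)$, and let $\hat v$ minimize $F$. Suppose
that a run in stage $s$ completes all its $N$ iterations, and that
$\sup_y\|\nabla f(y,t)-\nabla f(y,\tau)\|\le\eps_s$ at the time $t$ of each of
them. Let $a=\lambda_s\|v_s-\hat v\|$. Then
\begin{equation}\label{eq:contract}
 \lambda_s\|u_N-\hat v\|\le8a/N_0+2N_0\eps_s .
\end{equation}
If $N=N_0$, then also
\begin{equation}\label{eq:smallgrad}
 \|\nabla F(v_s)\|\le32a+2N_0\eps_s .
\end{equation}
\end{lem}

\begin{proof}
Write $\eps=\eps_s$ and consider iteration $i$. The inequality in
line~\ref{ln:test} is false, $u_{i+1}-y=-G/L$ and $\lambda_s\le L/16$. Hence
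$\|\nabla F(u_{i+1})-G\|\le\frac14\|G\|+2\sqrt N\eps$. By convexity,
\[
 F(u_{i+1})\le F(y)-\frac1L\ip{\nabla F(u_{i+1})}{G}
 \le F(y)-\frac{\|G\|^2}{2L}+\frac{4N\eps^2}{L}.
\]
Now compare $y$ with $(1-\theta)u_i+\theta\hat v$. Convexity and
$\|\nabla F(y)-G\|\le\eps$ give
\[
 F(y)\le(1-\theta)F(u_i)+\theta F(\hat v)+\theta\ip{G}{z_i-\hat v}
 +\theta\eps\|z_i-\hat v\|.
\]
The update of $z_i$ gives
\[
 \theta\ip{G}{z_i-\hat v}-\frac{\|G\|^2}{2L}
 =\frac{L\theta^2}2\big(\|z_i-\hat v\|^2-\|z_{i+1}-\hat v\|^2\big).
\]
Let $\Psi_i=\frac{i(i+2)}{2L}(F(u_i)-F(\hat v))+\|z_i-\hat v\|^2$. Combine the
three displays, multiply by $2/(L\theta^2)=(i+2)^2/(2L)$, and use
$(i+1)(i+3)\le(i+2)^2$. The result is
\begin{equation}\label{eq:psi}
 \Psi_{i+1}\le\Psi_i+\frac{2\eps}{L\theta}\sqrt{\Psi_i}
 +\frac{8N\eps^2}{L^2\theta^2}.
\end{equation}
Let $Y=\max_{i\le N}\sqrt{\Psi_i}$ and $E=\eps N^2/L=\eps N_0^2/(16\lambda_s)$.
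Since $1/\theta\le N$, summing~\eqref{eq:psi} gives $Y^2\le\Psi_0+2EY+8E^2$. Hence
$Y\le\sqrt{\Psi_0}+4E$, where $\sqrt{\Psi_0}=a/\lambda_s$. Strong convexity gives
\[
 \Psi_N\ge\frac{N^2\lambda_s}{4L}\|u_N-\hat v\|^2=\frac{N_0^2}{64}\|u_N-\hat v\|^2,
\]
and~\eqref{eq:contract} follows.

At $i=0$ we have $\theta=1$, $y=v_s$ and $G=L(v_s-z_1)$. By~\eqref{eq:psi},
$\|z_1-\hat v\|\le\|v_s-\hat v\|+3\sqrt N\eps/L$. Therefore
$\|\nabla F(v_s)\|\le2L\|v_s-\hat v\|+(3\sqrt N+1)\eps$. If $N=N_0$, then
$L=16\lambda_s$, and~\eqref{eq:smallgrad} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
We have $g\ge C_2\gs\ge\gs$, so Lemma~\ref{lem:short} applies. By~\eqref{eq:scale},
the gradient at any fixed point changes during the epoch by at most
\begin{equation}\label{eq:epochdrift}
 \Omega(T\delta)\le C_1\Omega(\bar N\delta)\le g/100 .
\end{equation}
In any call of Algorithm~\ref{alg:prox}, let $\tau_s$ be the time of the first step
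of stage $s$. Between any two times from $\tau_s$ until four samples after the last
step of that stage, the gradient at a fixed point changes by at most
\begin{equation}\label{eq:stagedrift}
 \Omega\big(4C_1\Ns2^{-\nu s/2}\delta\big)\le4C_12^{-\nu^2s/2}\gs\le\eps_s .
\end{equation}
The last inequality holds for all $s$ once $C_2$ is large enough in terms of $\nu$.

\emph{Output of a call.} Suppose that a call returns $v=v_J$, where $J\ge1$. Let
$\hat v_s$ minimize $F_s(\cdot,\tau_s)$ and let $a_s=\lambda_s\|v_s-\hat v_s\|$. By
strong convexity, $a_0\le\|\nabla f(x,\tau_0)\|\le2g$.

For $s<J$, the function $F_{s+1}(\cdot,\tau_s)$ differs by a constant from
$F_s(\cdot,\tau_s)+\frac{3\lambda_s}2\|\cdot-v_{s+1}\|^2$. Its minimizer is
therefore at least as close to $v_{s+1}$ as $\hat v_s$ is.
By~\eqref{eq:stagedrift}, this minimizer is within $\eps_s/\lambda_{s+1}$ of
$\hat v_{s+1}$. So~\eqref{eq:contract} gives
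\[
 a_{s+1}\le32a_s/N_0+9N_0\eps_s .
\]
Let $\Sigma=\sum_{s\ge0}\eps_s\le2\cdot10^{-8}g$. Summing over $s<J$ and using
$(1-32/N_0)^{-1}\le33/32$, we obtain
\[
 32\sum_{s=1}^Ja_s\le33\,(64g/N_0+9N_0\Sigma).
\]
The update of $c_s$ gives
$\lambda_{s+1}(c_{s+1}-v_{s+1})=\lambda_s(c_s-v_s)+\lambda_s(v_s-v_{s+1})$. Since
$c_0=v_0=x$ and $\lambda_0=\lambda$, it follows that
\[
 \nabla f(v,\tau_J)+\lambda(v-x)
 =\nabla F_J(v_J,\tau_J)+\sum_{s=1}^{J-1}(\lambda_s-\lambda)(v_s-v_{s+1}).
\]
The first term is bounded by~\eqref{eq:smallgrad}. For the others,
\eqref{eq:contract} gives $\lambda_s\|v_s-v_{s+1}\|\le2a_s+2N_0\eps_s$. So the
right side has norm at most
\[
 32\sum_{s=1}^Ja_s+2N_0\Sigma\le2112\,g/N_0+299N_0\Sigma\le0.23\,g .
\]
By~\eqref{eq:epochdrift}, at every time $t$ of the epoch,
\begin{equation}\label{eq:prox}
 \|\nabla f(v,t)+\lambda(v-x)\|\le0.24\,g .
\end{equation}
Strong convexity of $F_0(\cdot,t)$ then gives $\lambda\|x-v\|\le1.01g+0.24g\le2g$.

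\emph{Condition (A1).} Its first part follows from~\eqref{eq:epochdrift}. If $w$
was set in line~\ref{ln:w} of Algorithm~\ref{alg:main}, then
$\lambda\ip{\nabla f(w,t)}{x-w}=\ip{\nabla f(w,t)}{d}\ge0.49g^2$ throughout the
epoch. If $w=v$ was set in line~\ref{ln:neww}, then $v$ was rejected at some time
$t'$, so $b=\nabla f(v,t')$ satisfies $\|b\|>0.495g$. With the value of $\lambda$
used in that call, \eqref{eq:prox} gives
\[
 \lambda\ip{b}{x-v}\ge\|b\|\,(\|b\|-0.24g)\ge0.12g^2 .
\]
Drift lowers this quantity by at most $(g/100)\cdot2g$. After $\lambda$ is divided
by $4$, it is still at least $g^2/40$. So (A1) holds.

\emph{Condition (A2).} If $\lambda>h$, then $\lambda/4$ is one of the values for
which the condition of the while loop was true. At that time $t'$ we had
$\|d-\nabla f(x-4d/\lambda,t')\|>g/2$. By~\eqref{eq:epochdrift}, the left side of
(A2) is at least $0.48g$.

\emph{Condition (A3).} The pair $(p,p')$ was stored in the same stage, by the run
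with parameters $N/2$ and $L/4$. Its two gradients then differed by more than
$\frac L{32}\|p-p'\|+\sqrt{N/2}\,\eps_s$. By~\eqref{eq:stagedrift}, their difference
has since changed by at most $2\eps_s$. As $\sqrt{N/2}-2\ge\frac12\sqrt N$ for
$N\ge N_0$, condition (A3) holds.

No audit fails, and the epoch ends by Lemma~\ref{lem:short}. It therefore ends with
an acceptance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $I$ is bounded, freeze the cost after the last sampling time in $I$. This
preserves the assumptions and does not change the iterates in $I$. So we may take
$I=[t_{k_0},\infty)$. Let $\gamma=2C_2\Omega(\bar N\delta)$. Then $\gamma\ge200\gs$
and $\Omega(3T\delta)\le3C_1\Omega(\bar N\delta)\le\gamma/8$.

We claim that if $k\ge k_0$ and $e_k\ge\gamma$, then an acceptance occurs at one of
the samples $k,\dots,k+2T$. Suppose not. Then $x$ is constant at these samples, and
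its gradient has norm at least $7\gamma/8$. The epoch in progress at sample $k$
ends before sample $k+T$. This follows from Lemma~\ref{lem:short} if its level is
at least $\gs$, and otherwise from the failure of (A1) at the next audit. The
following epoch starts in the window with level at least $\gamma/2$. By
Lemmas~\ref{lem:short} and~\ref{lem:success}, it ends with an acceptance before
sample $k+2T$. This contradiction proves the claim.

Let $j$ be the first sample from $k$ on with an acceptance. Then $e_i\le\frac98e_k$
for $k\le i\le j$, and $e_{j+1}\le\frac12e_j+\Omega(\delta)\le\frac34e_k$. If
instead $e_k<\gamma$, then $e_{k+1}\le e_k+\Omega(\delta)\le\frac98\gamma$, because
an acceptance never increases the gradient norm.

Starting from $k_0$, pass from $k$ to $j+1$ in the first case and to $k+1$ in the
second. Each passage takes at most $3T$ samples. After $l$ passages the error is at
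most $\max\{\frac98\gamma,(\frac34)^le_{k_0}\}$, and during a passage it grows by a
factor of at most $9/8$. Hence
\[
 e_k\le2\max\big\{\gamma,\ (3/4)^{\lfloor(k-k_0)/(3T)\rfloor}e_{k_0}\big\},
\]
which proves~\eqref{eq:main}. Finally, $\Omega(\bar N\delta)\le(\bar N/\Ns)\gs$
by~\eqref{eq:scale}, so~\eqref{eq:ultimate} follows from~\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RK}]
Here $\nu=1$ and $\bar N\le\sqrt\kappa+\ln\kappa\le2\sqrt\kappa$.
Combine~\eqref{eq:main} with
$e_k^2/(2M)\le f(x_k,t_k)-f^\star(t_k)\le e_k^2/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $Q=\lfloor\Ns/(10^3q)\rfloor\ge1$ and
$J=qQ+1\le\Ns/500$. Set
\[
 a=\frac Q{4\Ns},\quad A=a\gs,\quad R=\frac{a\rs}{12},\quad
 \varrho=\frac R{100J^{3/2}},\quad\Lambda=A\sqrt J,\quad
 P=\big\lceil Q(6\sqrt J)^{1/\nu}\big\rceil .
\]
We have
\begin{equation}\label{eq:budget}
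 4A\le\Omega(Q\delta),\qquad24\Lambda\le\Omega(P\delta),\qquad
 12\Lambda\le\omega(\varrho).
\end{equation}
The first two inequalities follow from~\eqref{eq:scale} and~\eqref{eq:balance}. For
the third, write $\varrho=\theta\rs\Ns^{-3/2}$ with
$\theta=\frac a{1200}(\Ns/J)^{3/2}$. Then
$\omega(\varrho)\ge\min\{\theta,1\}\gs\sqrt{\Ns}$, and $\Ns/J\ge500$ gives
$12a\sqrt{J/\Ns}\le\min\{\theta,1\}$.

\emph{The fixed part.} Let $\phi(x)=\int_0^{\|x\|}\mu(2u)\,du$. Then
$\nabla\phi(x)=\psi(\|x\|)x$, where $\psi(u)=\mu(2u)/u$ is nondecreasing (extended
by continuity at $0$). The radial and tangential derivatives of $\nabla\phi$ are at
most $2L_\mu$, so $\nabla\phi$ has modulus at most $\omega/2$. For $u=\|x-y\|$,
\begin{align*}
 \ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}
 &=\frac{\psi(\|x\|)+\psi(\|y\|)}2\,u^2
 +\frac{\psi(\|x\|)-\psi(\|y\|)}2\,(\|x\|^2-\|y\|^2)\\
 &\ge\tfrac12\psi(u/2)\,u^2=\mu(u)\,u .
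\end{align*}
So the sum of $\phi$ and any differentiable convex function is coercive and
satisfies Assumption~\ref{as:growth}.

\emph{The hidden part.} Fix $J+1$ mutually orthogonal subspaces of dimension
$D=\lfloor n/(J+1)\rfloor$. Draw $b_0,\dots,b_J$ independently and uniformly from
their unit spheres. Define
\[
 \ell_0(x)=3\max\{\|x\|-2R,0\},\qquad
 \ell_i(x)=\ip{J^{-1/2}b_0-b_i}{x}-12i\varrho\quad(1\le i\le J),
\]
and $\chi_j=\max_{0\le i\le j}\ell_i$. Each $\chi_j$ is nonnegative, convex and
$3$-Lipschitz. Let $S_j$ be the convolution of the Moreau envelope
$x\mapsto\min_y\{\chi_j(y)+\|x-y\|^2/(2\varrho)\}$ with a fixed smooth symmetric
probability density supported in the ball of radius $\varrho$. Then $S_j$ is convex,
$C^\infty$ and $3$-Lipschitz, its gradient is $\varrho^{-1}$-Lipschitz, and
$|S_j-\chi_j|\le5\varrho$. The minimum in the envelope is attained within
$3\varrho$ of $x$. So $S_j(x)$ depends only on the values of $\chi_j$ within
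$4\varrho$ of $x$.

Call $x$ \emph{$j$-blind} if $\|x\|\ge5R$, or if $|\ip{b_i}{x}|\le\varrho$ for all
$i\ge j$. We claim that $S_J=S_j$ near every $j$-blind point $x$. It suffices to
show that $\chi_J(y)=\chi_j(y)$ when $\|y-x\|\le5\varrho$. In the first case
$\|y\|\ge4R$, so $\ell_0(y)\ge\sqrt2\|y\|\ge\ell_i(y)$ for all $i\ge1$. In the second
case $|\ip{b_i}{y}|\le6\varrho$ for $i\ge j$. For $i>j$, this gives
$\ell_i(y)\le\ell_j(y)$ if $j\ge1$, and $\ell_i(y)\le0$ if $j=0$. The claim follows.

\emph{The cost.} Divide time into periods of $2P+2Q$ samples, and draw new vectors
$b_i$ independently for each period. Within a period let
\begin{equation}\label{eq:hard}
 f(x,t)=\phi(x)+\Lambda\big[(1-\sigma_1(t))S_0(x)+\sigma_1(t)S_J(x)\big]
 -A\sigma_2(t)\ip{b_0}{x}.
\end{equation}
Both $\sigma_1$ and $\sigma_2$ start at $0$. First $\sigma_1$ rises to $1$ in $P$
samples. Then $\sigma_2$ rises to $1$ in $Q$ samples; call the last of these the
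\emph{peak}. Then $\sigma_2$ returns to $0$ in $Q$ samples, and finally $\sigma_1$
returns to $0$ in $P$ samples. Each transition is a rescaling of one fixed monotone
$C^\infty$ function on $[0,1]$ that has slope at most $2$ and whose derivatives all
vanish at the endpoints. Since $S_0$ does not depend on the $b_i$, the periods join
smoothly.

Assumption~\ref{as:growth} holds, as noted above. Over a distance $u$, the gradient
of the second term of~\eqref{eq:hard} changes by at most
$6\Lambda\min\{1,u/\varrho\}\le\omega(u)/2$. Over a time $\tau$, the gradient of $f$
changes by at most
\[
 12\Lambda\min\{1,\tau/(P\delta)\}+2A\min\{1,\tau/(Q\delta)\}\le\Omega(\tau).
\]
Both estimates use~\eqref{eq:budget} and~\eqref{eq:scale}. So
Assumptions~\ref{as:space} and~\ref{as:time} hold as well.

\emph{Blind points have a large gap.} Let $t$ be a peak and let
$\bar x=R(b_0+J^{-1/2}\sum_{i=1}^Jb_i)$. Then $\|\bar x\|=\sqrt2R$ and
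$\chi_J(\bar x)=0$. Since $\mu(3R)=\mu(a\rs/4)\le A/4$, we have
$\phi(\bar x)\le AR/2$. Therefore
\[
 f^\star(t)\le f(\bar x,t)\le-AR/2+5\Lambda\varrho .
\]
If $x$ is $J$-blind, then $\chi_J(x)\ge J^{-1/2}\ip{b_0}{x}-(12J+1)\varrho$. This
follows from $\ell_0$ when $\|x\|\ge5R$ and from $\ell_J$ otherwise. Since also
$\chi_J\ge0$,
\begin{equation}\label{eq:blind}
 \Lambda S_J(x)\ge A\max\{\ip{b_0}{x},0\}-(12J+6)\Lambda\varrho .
\end{equation}
As $\phi\ge0$, we conclude that
\begin{equation}\label{eq:biggap}
 f(x,t)-f^\star(t)\ge\frac{AR}2-23J\Lambda\varrho\ge\frac{AR}4
 =\frac{a^2\gs\rs}{48},\qquad\text{where } a\ge\frac1{8000\,q}.
\end{equation}

\emph{The output is often blind.} Fix a period. Condition on the algorithm's
randomness and on the vectors of all earlier periods. We may assume that exactly $q$
calls are made at each sample. Give index $0$ to the $qP$ calls made during the rise
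of $\sigma_1$. Give indices $1,\dots,J-1$, in order, to the calls made during the
rise of $\sigma_2$, and give index $J$ to the output at the peak.

Consider an auxiliary experiment in which a call of index $j$ is answered with $S_J$
replaced by $S_j$ in the current period. Answers of index $0$ then depend on none of
the $b_i$, and an answer of index $j\ge1$ depends only on $b_0,\dots,b_j$. Hence a
point $x$ of index $j$ is independent of $b_j,\dots,b_J$. We use the standard bound
$\Pr(|\ip{b}{y}|>u)\le2e^{-Du^2/2}$, valid for $b$ uniform on a unit sphere in
dimension $D$ and $\|y\|\le1$. For $i\ge j$ it gives
\[
 \Pr\big(\|x\|<5R,\ |\ip{b_i}{x}|>\varrho\big)
 \le2\exp\Big(-\frac{D}{5\cdot10^5J^3}\Big).
\]
There are at most $(qP+J)(J+1)\le\Ns^{C}$ such events. Since
$n\ge C\Ns^4\ln\Ns$, with probability at least $1/2$ every point of index $j$ is
$j$-blind, for all $j$. On this event, induction over the calls shows that the
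auxiliary experiment and the actual one coincide. The actual output then
satisfies~\eqref{eq:biggap}.

Thus~\eqref{eq:biggap} holds in each period with conditional probability at least
$1/2$, and so it holds in infinitely many periods almost surely. By Fubini's theorem,
some fixed choice of the vectors in all periods has this property almost surely over
the algorithm's randomness. This proves the first statement.

\emph{Linear moduli.} Now $\nu=1$, $\phi(x)=m\|x\|^2$ and $A=K_2Q\delta/4=12mR$.
Choose an odd, nondecreasing $C^\infty$ function $\vartheta$ with $\vartheta(z)=z$
for $|z|\le R$, and with $\vartheta'\le1$, $|\vartheta''|\le1/(12R)$ and
$|\vartheta|\le CR$. In the last term of~\eqref{eq:hard}, replace $\ip{b_0}{x}$ by
$\vartheta(\ip{b_0}{x})$. The Hessian then lies between $mI$ and
$(3m+M/2)I\preceq MI$. The drift estimate and the auxiliary experiment are
unaffected. Inequality~\eqref{eq:biggap} still follows from~\eqref{eq:blind},
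because $\vartheta(R)=R$ and $\vartheta(z)\le\max\{z,0\}$.

Finally, $\chi_J=\chi_0$ outside the ball of radius $4R$, so $|S_J-S_0|\le CR$
everywhere. Since $P\ge Q\sqrt J$, it follows that
\[
 |\nabla_tf|\le\frac{CAR}{Q\delta}\le\frac{CK_2^2\sqrt\kappa\,\delta}m,\qquad
 |\nabla_{tt}f|\le\frac{CAR}{(Q\delta)^2}\le\frac{CK_2^2}m .\qedhere
\]
\end{proof}

\end{document}
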